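# Continuous Online Learning without Stability: Minimax Dynamic Regret and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Online Learning (COL) describes iterative algorithms, such as online imitation learning, whose losses respond continuously to the learner's decisions. When the strong convexity $\alpha$ of the losses exceeds their sensitivity $\beta$, dynamic regret $O(1)$ is attainable with exact gradients and $O(\sqrt N)$ with stochastic gradients. We ask how large the dimension $d$ can be before this stability condition is needed. For every $\beta>\alpha>0$ and $d\ge2$, the minimax dynamic regret with exact gradients is $\Theta(\max\{1,N^{(d-3)/(d-1)}\})$. With stochastic gradients it is $N^{(d-1)/(d+1)}(\log N)^{2/(d+1)}$, up to a power of $\log\log N$. Thus bounded regret survives exactly when $d\le3$, and $O(\sqrt N)$ regret exactly when $d\le2$. The main technical result is a lower bound for finding the sink of a random integer flow. It shows that noisy fixed-point search, unlike noisy binary search, must pay a nearly logarithmic factor for repeating its queries.

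## 1 Introduction

Lee, Cheng, Goldberg and Boots [1, 2] introduced COL to study online problems in which the loss is a fixed, unknown function of the learner's current decision. They showed that achieving sublinear dynamic regret is equivalent to solving an equilibrium problem, and they derived rates for online imitation learning (IL) [3] under the condition $\alpha>\beta$. For general problems they observed that grid search achieves sublinear dynamic regret, at a cost exponential in the dimension.

Later work confirmed that high-dimensional problems are hard, both in online IL [4] and just above the corresponding threshold in performative prediction [5, 6]. Mixtures of decisions avoid this hardness [7], but they answer to a different criterion. None of these results says what a learner with a few parameters can achieve. Does it need the stability condition at all?

We answer this question by determining the minimax dynamic regret for $\beta>\alpha$ in every fixed dimension $d\ge2$. For strongly convex losses the first rates are as follows, with the last column sharp up to a power of $\log\log N$.

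| $d$ | Exact feedback | Stochastic feedback |
|---|---|---|
| 2 | $1$ | $N^{1/3}(\log N)^{2/3}$ |
| 3 | $1$ | $(N\log N)^{1/2}$ |
| 4 | $N^{1/3}$ | $N^{3/5}(\log N)^{2/5}$ |

Dimension three is borderline for both guarantees of [1]. The $O(1)$ bound survives because a logarithm can be avoided, and the $O(\sqrt N)$ bound fails because one cannot.

The closest earlier results count exact queries for Brouwer fixed points. Following Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [9] proved that the deterministic complexity is $\Theta(\epsilon^{-(d-1)})$. Chen and Teng [10] proved the matching randomized lower bound on the grid. Our exact-feedback lower bound is essentially theirs, with a different proof. Query bounds do not control the losses paid during the search: for $d=3$, running an optimal solver as a black box and then committing gives only $O(\sqrt N)$. Under noise, zooming methods for Lipschitz bandits [11], applied to the residual, give the exponent $d/(d+2)$, which we improve to $(d-1)/(d+1)$.

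To our knowledge, the cumulative upper bounds and the stochastic lower bound are new. The latter is related to the work of Feige et al. [12], who showed that noise costs a logarithmic factor for parity and majority, but only a constant factor for binary search and for OR. Fixed-point search falls on the expensive side, although its solutions can be checked locally.

## 2 Continuous Online Learning without Stability

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $D_{\mathcal X}$. All norms are Euclidean. The opponent holds an unknown bifunction $f_x(y)$. When the learner plays $x_n\in\mathcal X$, the loss function of round $n$ is $f_{x_n}$. The dynamic regret is
$$
\mathrm{Regret}_N=\sum_{n=1}^N\rho(x_n),\qquad \rho(x)=f_x(x)-\min_{y\in\mathcal X}f_x(y).
$$
Gradients are taken in $y$, and we write $F(x)=\nabla f_x(x)$.

**Definition 1.** A bifunction is *admissible* if every $f_x$ is $\alpha$-strongly convex with $L$-Lipschitz gradient, $\nabla f_x(y)$ is $\beta$-Lipschitz in $x$, and $\|F\|\le G$.

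These are the smooth $(\alpha,\beta)$-regular problems of [1]. We allow $\alpha=0$, and we set
$$
p=2\ \text{ if }\alpha>0,\qquad p=1\ \text{ if }\alpha=0,\qquad m=d-1 .
$$

After round $n$ the learner observes a vector $g_n$. Given the past, $g_n-F(x_n)$ has mean zero and second moment at most $\sigma^2$. Feedback is *exact* when $\sigma=0$.

Let $\mathcal R_N(\sigma)$ be the infimum over randomized learners of the worst expected dynamic regret, taken over admissible bifunctions and such noise. Learners know $\mathcal X$, $N$ and the parameters. Constants $c,C>0$ may change from line to line. They may depend on $d,\alpha,\beta,L,G,\sigma,D_{\mathcal X}$, but never on $N$.

## 3 Minimax Rates

In both theorems, $d\ge2$, $\mathcal X$ is a cube, $0\le\alpha<\beta$, $L\ge\alpha$, $G>0$, and $N$ is sufficiently large. The upper bounds hold for every compact convex $\mathcal X$ and every $\beta$.

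**Theorem 1.** *With exact feedback,*
$$
\mathcal R_N(0)=\Theta\big(\max\{1,\;N^{1-p/(d-1)}\}\big).
$$

**Theorem 2.** *For every $\sigma>0$,*
$$
cN\Big(\frac{\log N}{N\log\log N}\Big)^{p/(d+1)}\le\mathcal R_N(\sigma)\le CN\Big(\frac{\log N}{N}\Big)^{p/(d+1)}.
$$

The exponents do not depend on how far $\beta$ exceeds $\alpha$. Any fixed violation of the stability condition leads to the same rate.

The proofs also nearly determine the sample complexity of Brouwer's problem.

**Corollary 1.** *Fix $d\ge2$, $\sigma>0$ and a Lipschitz constant greater than one. For self-maps $T$ of a cube, the number of noisy evaluations needed to find $x$ with $\|x-T(x)\|\le\epsilon$, with probability $7/8$, is*
$$
O\big(\epsilon^{-(d+1)}\log(1/\epsilon)\big)\qquad\text{and}\qquad\Omega\Big(\epsilon^{-(d+1)}\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).
$$

We prove the upper bounds in Section 4 and the lower bounds in Section 5.

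## 4 Reduction by Degree

Let $P$ be the projection onto $\mathcal X$. Robinson's normal map [13],
$$
R(z)=F(Pz)+z-Pz,\qquad z\in\mathbb R^d,
$$
is $K$-Lipschitz with $K=L+\beta+1$. Playing $x=Pz$ gives an unbiased observation of $R(z)$. For $y\in\mathcal X$ we have $\langle z-x,x-y\rangle\ge0$, so
$$
f_x(x)-f_x(y)\le\langle R(z),x-y\rangle-\tfrac\alpha2\|x-y\|^2.
$$
Maximizing over $y$ yields
$$
\rho(Pz)\le C\|R(z)\|^p. \tag{1}
$$

**Proposition 1.** *A learner can choose points $z_n$ and play $x_n=Pz_n$ so that:*

1. *with exact feedback, $\sum_{n=1}^\infty\|R(z_n)\|^{d-1}\le C$;*
2. *with stochastic feedback, $\sum_{n=1}^N\|R(z_n)\|^{d+1}\le C\log N$ with probability at least $1-1/N$.*

The learner combines bisection by topological degree [14, 9] with a nonuniform covering, as in Lipschitz optimization [15]. A decision with a large residual is expensive, but it rules out zeros on a correspondingly large part of the cutting plane. We can therefore charge its cost to area.

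*Proof.* We use three standard properties of the Brouwer degree: it is invariant under homotopies with no boundary zeros, it is additive over subdivisions, and a nonzero degree implies a zero.

*Probes.* A probe at $z$ plays $Pz$ until it has a vector $\hat R\ne0$ with
$$
\|\hat R-R(z)\|\le\|\hat R\|/4.
$$
With exact feedback this takes one round, unless $R(z)=0$, in which case the learner stays at $z$ forever.

With stochastic feedback we use coordinatewise median-of-means [16] with $\Theta(\log N)$ blocks. Apply Chebyshev's inequality conditionally to each block, and Azuma's inequality to the number of inaccurate blocks. For each $t\ge C\log N$, the estimate from $t$ rounds then has error at most $e_t=C\sqrt{\log N/t}$, except with probability $N^{-3}$. The probe stops when the estimate has norm at least $4e_t$.

With probability at least $1-1/N$, every estimate made in the first $N$ rounds is accurate. We work on this event. A probe then stops by the time $t\ge C\log N$ and $5e_t\le\|R(z)\|$. All probes will lie in a fixed cube, on which $R$ is bounded, so a probe lasts at most
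$$
C\log N/\|R(z)\|^2\quad\text{rounds.} \tag{2}
$$

A completed probe *certifies* the open ball around $z$ of radius $\|\hat R\|/(4K)$. On this ball $\|R-\hat R\|\le\|\hat R\|/2$, and hence $\langle R,\hat R\rangle>0$. To *cover* an $m$-dimensional box $S$, the learner repeatedly probes a point of $S$ outside the balls certified so far for $S$, until no such point remains.

*Bisection.* Let $Q_0$ be a cube containing the $(G+1)$-neighborhood of $\mathcal X$, and fix $x_0\in\mathcal X$. On $\partial Q_0$, both $R(z)$ and $z-x_0$ have positive inner product with $z-Pz$. So $R$ has degree one on $Q_0$.

The learner first covers the $2d$ facets of $Q_0$. It then maintains a box $Q$ of nonzero degree whose boundary is covered. It halves $Q$ across a longest side, covers the cut, and keeps a half of nonzero degree.

These degrees can be computed from the observations. Combine the vectors $\hat R$ using a partition of unity subordinate to the certified balls. The resulting map is known to the learner and has positive inner product with $R$ on the boundaries of both halves, so it has the same degrees as $R$.

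*Cost.* Consider the probes $z^{(i)}$ made while covering one set $S\subset Q$, whether or not the covering finishes. Put $r_i=\|R(z^{(i)})\|$. Probe $i$, if completed, certifies a radius of at least $r_i/(5K)$. Hence, for $i<j$,
$$
r_i\le5K\|z^{(i)}-z^{(j)}\|,\qquad r_j\le r_i+K\|z^{(i)}-z^{(j)}\|\le6K\|z^{(i)}-z^{(j)}\|.
$$
The open balls of radii $r_i/(11K)$ around the probes are therefore disjoint. Since $Q$ contains a zero, $r_i\le K\operatorname{diam}Q$. Comparing volumes in the hyperplane of $S$ gives
$$
\sum_i r_i^m\le(22K\operatorname{diam}Q)^m.
$$
The diameter halves every $d$ bisections and $m\ge1$. Summing over all coverings shows that $\sum\|R(z)\|^m\le C$ over all probes. This is the first claim, and the second follows from (2). ∎

The upper bounds in Theorems 1 and 2 follow from (1) and Hölder's inequality. The failure event contributes at most $GD_{\mathcal X}$ to the expected regret.

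For Corollary 1, take $F(x)=x-T(x)$. With $x=Pz$, we have $\|F(x)\|\le\|R(z)\|$ because $\langle z-x,x-T(x)\rangle\ge0$. It suffices to output the decision of a uniformly random round and apply Markov's inequality.

## 5 Hardness by Random Flows

The degree of a vector field behaves like an integer flow whose sink is the equilibrium. We construct a bounded random flow that hides its sink, and then convert it to a COL problem.

**Random flows.** Divide $[0,\ell]^d$ into unit cells, where $\ell$ is a power of two. A *flow* $J$ assigns an integer to each unit facet, oriented along its coordinate axis, and assigns zero on the outer boundary. We extend $J$ additively to larger facets. The *charge* of a box is its net outflow.

Starting from the whole cube, halve all boxes in directions $1,\dots,d,1,\dots$ until only unit cells remain. The *size* of a box is its longest side. For a parameter $M\ge1$, put
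$$
\tau_s=s^{2m/3},\qquad H_s=\tau_s(M+2\log\tau_s).
$$
Given integer cell charges $\chi$ that sum to zero, we generate $J$ along this hierarchy. When the boxes of size $s$ are halved:

1. Each interior facet $\phi$ that is cut into halves $\phi^-,\phi^+$ draws an independent $\zeta_\phi$ with density proportional to $e^{-|t|/\tau_s}$ on $[-H_s,H_s]$. Then $J(\phi^-)$ is the integer nearest to $J(\phi)/2+\zeta_\phi$, and $J(\phi^+)=J(\phi)-J(\phi^-)$. We call $s$ the size of $\phi$.
2. The new middle facet of each box takes the unique value that gives both halves their prescribed charges.

The hard instance has $\chi=\mathbf 1_o-\mathbf 1_v$, where $o$ is the cell at the origin and the *sink* $v$ is a uniformly random cell.

This flow is bounded. Each half of a cut facet differs from $J(\phi)/2$ by at most $H_s+1$. Subtracting the charge equations of the two halves of a box shows that its middle facet differs from the average of its two parallel facets by $O(H_s+1)$. So each halving increases the largest ratio of flow to area by $O((H_s+1)/s^m)$. Summing over dyadic $s$ gives
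$$
|J|\le CM\quad\text{on all unit facets.} \tag{3}
$$

Write $J_w\in\mathbb Z^{2d}$ for the values on the facets of cell $w$. An *exact query* at $w$ returns $J_w$. A *noisy query* specifies $w$ and any function $h$ from $\mathbb Z^{2d}$ to the unit ball of $\mathbb R^d$. It returns $h(J_w)+Z$, with a fresh $Z\sim\mathcal N(0,I_d)$.

**Proposition 2.** *There is $c_*=c_*(d)>0$ such that, for large $\ell$, a randomized algorithm queries the sink with probability at most $3/4$ in each of these cases:*

1. *$M=1$, and it makes at most $c_*\ell^m$ exact queries;*
2. *$M=\log\log\ell$, and it makes at most $c_*\ell^m\log\ell$ noisy queries.*

The proof is in the Appendix. Adding a unit path from $v$ to another cell moves the sink, and the fluctuations at every scale hide the change. A noisy algorithm can make a typical path polynomially unlikely. However, there are polynomially many paths that barely interact, and it cannot rule them all out.

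**Lemma 1.** *Let $\mathcal X=[-1,2]^d$, and let $b$ be the least power of two with $b^m\ge M$. Each flow of the hard instance determines a $C_0\ell b$-Lipschitz map $U$ from $\mathcal X$ to the unit ball, with $C_0=C_0(d)$, such that:*

1. *$U(x)=h_x(J_{w(x)})$, for a cell $w(x)$ and a function $h_x$ that depend only on $x$;*
2. *$\|U(x)\|=1$ unless $w(x)=v$;*
3. *$x-tU(x)\in\mathcal X$ for all $t\in[0,1]$.*

*Proof.* Continue the halving, now with $\zeta_\phi=0$ and ties rounded down, until each cell consists of $b^d$ subcells. Place the charge of each cell in its lowest corner subcell. The refined flow in a cell $w$ is determined by $J_w$. Rescale so that subcells have unit side. The refinement starts with a ratio of flow to area of $O(M/b^m)=O(1)$, so the argument for (3) bounds the refined flow by a constant depending only on $d$.

Add one unit of inflow through the bottom facet of the subcell at the origin. Now only one subcell has nonzero charge, and it lies in $v$.

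Attach a layer $[0,\ell b]^m\times[-1,0]$ below the cube. Let $y$ be the horizontal displacement from the center of the inflow facet, and let $t\in[-1,0]$ be the height. On this layer define the Lipschitz unit field
$$
U(y,t)=\Big(\sin\vartheta\,\frac{y}{\|y\|},\,-\cos\vartheta\Big),\qquad \vartheta=\pi\,(1+t/2)\min\{1,2\|y\|\}.
$$
At height zero it equals $e_d$ outside the inflow facet and has degree $\pm1$ on that facet. Orient the sphere $S^m$ so that this degree is $+1$.

For each facet direction and each possible flow value $a$, fix a Lipschitz map from the facet to $S^m$ that equals $e_d$ on its boundary and has degree $a$. For $a=0$ use the constant map. Place these maps on all remaining facets.

The degree on the boundary of a subcell now equals its charge. By Hopf's theorem, a map $S^m\to S^m$ of degree zero extends continuously to the ball with values in $S^m$ [17]. Smoothing and renormalizing make the extension Lipschitz. On the one charged subcell, extend radially into the unit ball instead. Fix one extension for each boundary pattern. The number of patterns depends only on $d$, so the Lipschitz constant does too.

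On every face of the enlarged box, the outward normal component of $U$ is nonnegative. Rescale the box to $[0,1]^d$, and extend $U$ to $\mathcal X$ by composing with the projection onto $[0,1]^d$. Property 3 then holds coordinatewise. Let $w(x)$ be a cell containing the projected point, or $o$ if that point is in the added layer. Properties 1 and 2 hold by construction. ∎

*Proof of the lower bounds.* After rescaling, take $\mathcal X=[-1,2]^d$ and define
$$
f_x(y)=\tfrac\alpha2\|y-x\|^2+\epsilon\langle U(x),y\rangle,\qquad \epsilon=\frac{\beta-\alpha}{C_0\ell b}. \tag{4}
$$
For large $\ell$ this bifunction is admissible, and $F=\epsilon U$. Compare $x$ with $x-tU(x)$, where $t=1$ if $\alpha=0$ and $t=\epsilon/\alpha$ otherwise. This gives
$$
\rho(x)\ge c\,\epsilon^p\quad\text{whenever }w(x)\ne v. \tag{5}
$$

For exact feedback, let $M=1$ and take the least $\ell$ with $N+1\le c_*\ell^m$. Simulate the learner with one exact query per round. Then query $w(x_n)$ for a uniformly random round $n$. By Proposition 2, this cell differs from $v$ with probability at least $1/4$. By (5), the expected regret is at least $cN\epsilon^p\ge cN^{1-p/m}$. Since $\mathcal R_N(0)$ is nondecreasing in $N$, it is also at least a positive constant. This proves Theorem 1.

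For stochastic feedback, let $M=\log\log\ell$. We use Bernoulli masking, as in [18]:
$$
g_n=\frac{B_n}{\gamma}\,\epsilon\,\big(U(x_n)+Z_n\big),\qquad \gamma=\frac{(d+1)\epsilon^2}{\sigma^2}, \tag{6}
$$
with independent $B_n\sim\mathrm{Bernoulli}(\gamma)$ and $Z_n\sim\mathcal N(0,I_d)$. This feedback has mean $F(x_n)$ and second moment at most $\sigma^2$.

Only rounds with $B_n=1$ require a noisy query. Abort the simulation if it needs more than $16\gamma N$ queries, which has probability at most $1/16$. Take the least large $\ell$ with $16\gamma N+1\le c_*\ell^m\log\ell$. By Proposition 2, a uniformly random round misses $v$ with probability at least $3/16$. So the expected regret is at least $cN\epsilon^p$.

By the minimality of $\ell$,
$$
N\asymp\epsilon^{-2}\ell^m\log\ell\asymp\epsilon^{-(d+1)}\frac{\log\ell}{\log\log\ell}.
$$
Since $\log\ell\asymp\log N$, Theorem 2 follows.

For Corollary 1, use the self-map $T(x)=x-\epsilon U(x)$, with $\alpha=1$ and $\beta$ equal to the given Lipschitz constant. A point with residual at most $\epsilon/2$ identifies the sink. The same simulation then applies, because $7/8-1/16>3/4$. ∎

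## 6 Application to Online Imitation Learning

In online IL, the decision is a policy $\pi\in\Pi\subset\mathbb R^d$ and the bifunction is
$$
f_\pi(\pi')=\mathbb E_{s\sim d^\pi}\big[c(s,\pi';\pi^\star)\big].
$$
Here $d^\pi$ is the average state distribution of $\pi$, $\pi^\star$ is the expert, and $c$ is a supervised loss. For $\alpha>\beta$, Lee et al. [1] obtained dynamic regret $O(1)$ from exact risks and $O(\sqrt N)$ from sampled rollouts. We can now say exactly when these guarantees are available without that condition.

**Corollary 2.** *Fix $\beta>\alpha>0$, and consider admissible online IL problems whose policy class is a $d$-dimensional cube.*

1. *With exact feedback, dynamic regret $O(1)$ can be guaranteed if and only if $d\le3$.*
2. *With stochastic feedback, expected dynamic regret $O(\sqrt N)$ can be guaranteed if and only if $d\le2$.*

*The negative statements hold for horizon two and squared loss, even if the learner observes the visited states and the whole empirical risk.*

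*Proof.* The positive statements follow from Theorems 1 and 2. For $d=1$, view $\Pi$ as a subset of $\mathbb R^2$.

For the negative statements, let policy $x$ play the constant action $x$. From a fixed initial state, this action leads to the state $s=x-g/\alpha\in\mathbb R^d$. Here $g=\epsilon U(x)$ in the exact case, and $g$ is drawn as in (6) in the stochastic case. The expert's action at $s$ is $s$. The loss of policy $y$ is zero at the initial state and $\alpha\|y-s\|^2$ at $s$.

Averaging over the two steps gives (4), up to a term independent of $y$. Given $x$, the rollout and the empirical risk carry the same information as $g$, so both lower bounds apply. In particular, for $d=3$ the stochastic regret is $\Omega(\sqrt{N\log N/\log\log N})$. ∎

## 7 Conclusion

We determined the minimax dynamic regret of smooth COL beyond the stability threshold in every fixed dimension $d\ge2$. The upper bounds charge each decision to the area it certifies on a cutting plane. The lower bounds show that a learner cannot avoid examining that much area, and that under noise it must examine it repeatedly.

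Three limitations remain. The bounds in Theorem 2 differ by $(\log\log N)^{p/(d+1)}$, a factor that comes from truncating the flow, and we expect the upper bound to be the true rate. The stochastic lower bound uses finite-variance noise, as the model of [1] allows, and we have not proved it for additive Gaussian noise. Finally, our constants grow at least exponentially with $d$, so the algorithm is relevant only when there are few parameters.

## References

[1] J. Lee, C.-A. Cheng, K. Goldberg, B. Boots. Continuous online learning and new insights to online imitation learning. arXiv, December 2019.

[2] C.-A. Cheng, J. Lee, K. Goldberg, B. Boots. Online learning with continuous variations: dynamic regret and reductions. *AISTATS*, 2020.

[3] S. Ross, G. Gordon, D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[4] Y. Li, C. Zhang. On efficient online imitation learning via classification. *NeurIPS*, 2022.

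[5] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[6] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[7] G. Farina, J. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[8] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[9] X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 2008.

[10] X. Chen, S.-H. Teng. Paths beyond local search: a tight bound for randomized fixed-point computation. *FOCS*, 2007.

[11] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

[12] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

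[13] S. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.

[14] B. Kearfott. An efficient degree-computation method for a generalized method of bisection. *Numer. Math.*, 1979.

[15] Yu. Evtushenko. Numerical methods for finding global extrema (case of a non-uniform mesh). *USSR Comput. Math. Math. Phys.*, 1971.

[16] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.

[17] J. Milnor. *Topology from the Differentiable Viewpoint.* University Press of Virginia, 1965.

[18] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[19] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

## Appendix: Proof of Proposition 2

Constants here depend only on $d$. By conditioning on its randomness, assume that the algorithm is deterministic and makes at most $q$ queries. Identify cells with their centers, and set
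$$
\kappa(w,v)=(1+\|w-v\|)^{-m},\qquad r=\ell^{1/(2d)}.
$$
Let $\lambda=c_0$ for exact queries and $\lambda=c_0\log\ell$ for noisy queries. The small constant $c_0$ is chosen below, before $c_*$.

### A.1 Comparing two sinks

This step is in the spirit of Aaronson's relational adversary method [19]. Say that the $t$-th query $w_t$ *flags* a cell $v$ if
$$
\|w_t-v\|\le r\qquad\text{or}\qquad\sum_{i\le t}\kappa(w_i,v)>\lambda.
$$
For uniform $v$ we have $\mathbb E\,\kappa(w,v)\le C\ell^{-m}$. So any fixed sequence of $q$ queries flags a uniform cell with probability at most
$$
\theta=\frac{Cq}{\lambda\ell^m}+\frac{Cqr^d}{\ell^d}.
$$

Given cells $v,v'$, stop the algorithm at the first query that flags either one, before that query is answered. The *transcript* lists the answered queries and their answers. Let $E$ be the event that the algorithm is stopped by a query that flags $v$. The transcript determines whether $E$ occurs.

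For $j\in\{-1,0,1\}$, let $\mathbb P_j$ be the law of the experiment with charges
$$
\chi_j=\mathbf 1_o-\mathbf 1_v+j(\mathbf 1_v-\mathbf 1_{v'}).
$$
The sink is $v$ under $\mathbb P_0$ and $v'$ under $\mathbb P_1$. The law $\mathbb P_{-1}$ is auxiliary. We will show that, for all $v,v'$,
$$
\mathbb P_1(E)\ge\tfrac1{64}\big(\mathbb P_0(E)-\tfrac12\big). \tag{7}
$$

To see that this suffices, average over independent uniform $v,v'$. Under $\mathbb P_1$ the unstopped run is independent of $v$, so the average of $\mathbb P_1(E)$ is at most $\theta$. Under $\mathbb P_0$ it is independent of $v'$, and $E$ occurs whenever it queries $v$ without flagging $v'$. So the average of $\mathbb P_0(E)$ is at least the success probability minus $\theta$.

By (7), the success probability is at most $1/2+65\theta$. This is at most $3/4$ when $c_*/c_0$ is small and $\ell$ is large.

From now on $v,v'$ are fixed. Write $\bar\kappa(w)=\kappa(w,v)+\kappa(w,v')$. The answered queries, counted with multiplicity, satisfy
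$$
\sum_w\bar\kappa(w)\le2\lambda,\qquad \max_w\bar\kappa(w)\le2r^{-m}. \tag{8}
$$

### A.2 Likelihoods

For a cut facet $\phi$ of size $s$, define
$$
\xi_\phi(J)=\tfrac12\big(J(\phi^-)-J(\phi^+)\big),\qquad \omega_\phi(\xi)=\Pr\big(|\zeta_\phi-\xi|\le\tfrac12\big).
$$
Given $J(\phi)$, the variable $\xi_\phi(J)$ has mass function $\omega_\phi$ on the coset $\mathbb Z-J(\phi)/2$.

Fix a transcript. Call a box of the hierarchy *active* if it contains an answered cell. Call an interior facet *exposed* if it belongs to an active box and is cut when that box is halved. A *configuration* for $\chi$ assigns integers to the facets of active boxes and of their halves. It must be additive, vanish on the outer boundary, and give these boxes the charges prescribed by $\chi$.

Working down the hierarchy, a configuration is determined by one free integer $J(\phi^-)$ for each exposed facet. The joint density of the transcript and the configuration is therefore
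$$
\Lambda(J)=\prod_{\phi\text{ exposed}}\omega_\phi(\xi_\phi(J))\;\prod_{i}\big(\text{likelihood of answer }i\text{ given }J_{w_i}\big). \tag{9}
$$
This formula is the same under all three laws. Only the set of configurations changes.

If $\Gamma$ is a unit flow along a path from $v$ to $v'$, then $J\mapsto J\pm\Gamma$ is a bijection from the configurations for $\chi_0$ to those for $\chi_{\pm1}$.

### A.3 The cost of one path

Choose a uniform cell $u$, independently of the experiment. Follow each of the segments $[v,u]$ and $[u,v']$ by a path of adjacent cells that touch the segment, monotone in every coordinate. Let $\Gamma$ be the resulting unit flow. It crosses any coordinate hyperplane at most twice, so $|\xi_\phi(\Gamma)|\le1$.

For a box of size $s$ containing a cell $w$,
$$
\Pr(\Gamma\text{ meets the box})\le Cs^m\bar\kappa(w). \tag{10}
$$
Indeed, if the first half of the path meets the box, then $[v,u]$ passes within $2s\sqrt d$ of $w$. When $\|w-v\|\le4s\sqrt d$ the bound is trivial. Otherwise $u$ lies in a cone with apex $v$ and angle $O(s/\|w-v\|)$. Since $s/\|w-v\|\ge c/\ell$, this cone contains a fraction $O((s/\|w-v\|)^m)$ of the cells. The second half is symmetric.

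**Lemma 2.** *Let $t\ge1$ and $s_*\ge1$. Let $\Lambda'$ be the product of the facet factors in (9) whose sizes lie in a fixed subset of $[s_*,\infty)$. For either sign,*
$$
\mathbb P_0\big(\Lambda'(J\pm\Gamma)<e^{-t}\Lambda'(J)\big)\le C\lambda\,s_*^{-m/3}\big(e^{-M}+1/t\big).
$$
*For noisy queries, if $\Lambda'$ is instead the product of the answer factors, this probability is at most $C\lambda/t$.*

*Proof.* Let $V$ be the sum of $\tau_s^{-2}$ over the exposed facets of the chosen sizes $s$ that $\Gamma$ crosses. Each cell lies in at most $d$ boxes of each size, and each box has $2d$ facets. Since $\Gamma$ is independent of the transcript, (8) and (10) give
$$
\mathbb E_0V\le C\lambda\sum_{\text{dyadic }s\ge s_*}s^m\tau_s^{-2}\le C\lambda s_*^{-m/3}.
$$

Condition on $\Gamma$. Reveal each $\zeta_\phi$ only when $\phi$ becomes exposed, from coarse to fine, so that it is independent of everything revealed earlier. Consider a facet counted in $V$, and put $\xi=\xi_\phi(J)$ and $\delta=\pm\xi_\phi(\Gamma)$. Call the facet *extreme* if $|\xi|>H_s-2$. Its conditional probability of being extreme is at most
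$$
\Pr(|\zeta_\phi|>H_s-4)\le e^{-(H_s-4)/\tau_s}\le Ce^{-M}\tau_s^{-2}. \tag{11}
$$
So some counted facet is extreme with probability at most $Ce^{-M}\mathbb E_0V$.

Set $Y_\phi=0$ for an extreme facet, and $Y_\phi=\log(\omega_\phi(\xi+\delta)/\omega_\phi(\xi))$ otherwise. In the latter case, the unit intervals centered at $\xi$ and $\xi+\delta$ both lie in $[-H_s,H_s]$. Hence $|Y_\phi|\le1/\tau_s\le1$.

As $\xi$ ranges over the nonextreme points of its coset, the unit intervals centered at $\xi+\delta$ cover $\{|\zeta|\le H_s-4\}$. By (11), the conditional mean of $e^{Y_\phi}$ is therefore at least $1-C\tau_s^{-2}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $Y_\phi$ is at least $-C\tau_s^{-2}$.

Thus $\sum Y_\phi$ is a martingale term with second moment at most $\mathbb E_0V$, plus a drift of at least $-CV$. Chebyshev's and Markov's inequalities give $\mathbb P_0(\sum Y_\phi<-t)\le C\,\mathbb E_0V/t$. If no counted facet is extreme, $\sum Y_\phi$ is the log ratio in question. This proves the first claim.

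For the answer factors, the log ratio is
$$
\sum_i\big(\langle Z_i,\Delta_i\rangle-\tfrac12\|\Delta_i\|^2\big),\qquad \Delta_i=h_i\big((J\pm\Gamma)_{w_i}\big)-h_i(J_{w_i}).
$$
The vector $\Delta_i$ is determined before $Z_i$, has norm at most two, and vanishes unless $\Gamma$ meets $w_i$. By (8) and (10), $\mathbb E_0\sum\|\Delta_i\|^2\le C\lambda$. The same two inequalities finish the proof. ∎

### A.4 Exact queries

By (8), (10) and Lemma 2, with probability at least $1-Cc_0\ge1/2$ the path meets no answered cell and $\Lambda(J+\Gamma)\ge\Lambda(J)/e$. Sum this inequality over such configurations and over transcripts in $E$, and then average over $\Gamma$. This gives $\mathbb P_1(E)\ge e^{-1}(\mathbb P_0(E)-\frac12)$, which implies (7).

### A.5 Noisy queries

Put $s_0=r^{1/4}$ and $k=\lceil r^{1/24}\rceil$, and draw independent paths $\Gamma_1,\dots,\Gamma_k$. Write $\Lambda=\Lambda^{\mathrm c}\Lambda^{\mathrm f}$. The coarse part $\Lambda^{\mathrm c}$ contains the facet factors of size greater than $s_0$. The fine part $\Lambda^{\mathrm f}$ contains the other facet factors and all answer factors. A fine factor *belongs* to a path if the path crosses its facet or meets its queried cell.

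For $\Lambda(J)>0$, define
$$
a_i^\pm(J)=\min\Big\{1,\frac{\Lambda^{\mathrm f}(J\pm\Gamma_i)}{\Lambda^{\mathrm f}(J)}\Big\},\qquad A^\pm(J)=\sum_{i=1}^k a_i^\pm(J).
$$
Let $\mathcal G$ be the event that:

- (i) no fine factor belongs to two paths;
- (ii) $\Lambda^{\mathrm c}(J\pm\Gamma_i)\ge\Lambda^{\mathrm c}(J)/e$ for all $i$ and both signs;
- (iii) $A^+(J)\ge1$.

*The event $\mathcal G$ is likely.* If (i) fails, then for some answered cell, two paths meet the largest box of size at most $s_0$ that contains it. By independence, (8) and (10), this has probability at most $Ck^2s_0^{2m}\lambda r^{-m}=o(1)$.

By Lemma 2, (ii) fails with probability at most $Ck\lambda s_0^{-m/3}=o(1)$.

For (iii), apply Lemma 2 with $t=\frac14\log k$ to the fine facet factors and to the answer factors. Since $e^{-M}=1/\log\ell$ and $\log k\asymp\log\ell$, we obtain $\mathbb P_0(a_i^+<k^{-1/2})\le Cc_0$. By Markov's inequality, except with probability $2Cc_0$, at least half of the indices have $a_i^+\ge k^{-1/2}$. In that case $A^+\ge\sqrt k/2\ge1$.

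Hence $\mathbb P_0(\mathcal G)\ge3/4$ for small $c_0$ and large $\ell$.

*Transferring probability.* Fix the paths and a transcript satisfying (i). Suppose that $\Lambda(J)>0$, that $J$ satisfies (ii), and that $a_i^\pm(J)>0$. Let $J'=J\pm\Gamma_i$. By definition,
$$
\Lambda^{\mathrm f}(J')\,a_i^\mp(J')=\Lambda^{\mathrm f}(J)\,a_i^\pm(J).
$$
By (i), $a_j^\mp(J')=a_j^\mp(J)$ for $j\ne i$, so $A^\mp(J')\le1+A^\mp(J)$. Together with (ii), this yields
$$
\Lambda(J')\,\frac{a_i^\mp(J')}{A^\mp(J')}\ \ge\ \frac{\Lambda(J)\,a_i^\pm(J)}{e\,(1+A^\mp(J))}.
$$
The map $(J,i)\mapsto(J',i)$ is injective, and for each $J'$ the fractions on the left sum to at most one over $i$. Sum over $(J,i)$, integrate over any set $E'$ of transcripts, and average over the paths. We obtain
$$
\mathbb P_{\pm1}(E')\ \ge\ \frac1e\,\mathbb E_0\Big[\mathbf 1_{E'\cap\mathcal G}\,\frac{A^\pm}{1+A^\mp}\Big]. \tag{12}
$$

*Using both signs.* First take the lower signs in (12), with $E'$ the set of all transcripts. Because $\mathbb P_{-1}$ is a probability measure,
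$$
\mathbb E_0\Big[\mathbf 1_{\mathcal G}\,\frac{A^-}{1+A^+}\Big]\le e.
$$
By Markov's inequality, with $\mathbb P_0$-probability at least $1/2$, both $\mathcal G$ and $A^-\le4e(1+A^+)$ hold. On this event $A^+\ge1$, so $A^+/(1+A^-)\ge1/(1+8e)$.

Now take the upper signs in (12), with $E'=E$:
$$
\mathbb P_1(E)\ge\frac{\mathbb P_0(E)-1/2}{e(1+8e)}.
$$
Since $e(1+8e)<64$, this proves (7) and completes the proof of Proposition 2. ∎
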